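# A MAXIMAL INEQUALITY FOR LOCAL LEAST SQUARES, WITH CONSISTENCY ON THE LINE AND DIVERGENCE IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fit a linear model with $m$ terms by least squares to the part of a population in which a real variable $X$ falls in an interval. We prove that the largest absolute fitted value, over all intervals around $X$, has second moment at most $C_m$ times that of the response. The constant depends on $m$ alone. This is a Hardy–Littlewood inequality for arbitrary matrix weights on the line. It follows that local polynomial fits of every degree converge almost everywhere, for every distribution of $X$ and every square integrable regression function. The corresponding estimates are $L_2$ consistent uniformly over the choice of window. In two or more dimensions these statements fail for every positive degree, even for a bounded response without noise.

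## Introduction and Model.

A response $\theta$ with $E\theta^2<\infty$ is to be predicted from a covariate $X\in\mathbb R^d$ whose law $\mu$ is arbitrary. The target is $\delta^*(x)=E[\theta\mid X=x]$, and the data are independent copies $(\theta_i,X_i)$, $1\le i\le n$. Fix a degree $p$. Call a window $I$ *admissible* at $x$ if
$$P(x)^2\le\sum_{X_i\in I}P(X_i)^2\quad\text{for all polynomials $P$ of degree at most $p$.}\tag{1}$$
In that case $\delta_{n,I}(x)$ is the value at $x$ of a least squares polynomial for the observations in $I$; this value is unique. Otherwise $\delta_{n,I}(x)=0$. The *population fit* $P_I$ minimizes $\int_I(\delta^*-P)^2d\mu$.

Spiegelman (1977, Section 3) studied $d=p=1$. He used the fit only when the window has observations on both sides of $x$, which implies (1). His consistency theorem has hypotheses on $\mu$ and on the residual variance.

For $p=0$ no such hypotheses are needed. Consistency in the mean is due to Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Devroye (1981) obtained consistency at almost every point from the differentiation and maximal theorems for arbitrary measures. For $p\ge1$, Stone (1977) obtained universal consistency by trimming the weights, and Kohler (2002) by bounding the coefficients. Dony, Einmahl and Mason (2006) proved consistency uniformly in the bandwidth for designs with a regular density.

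We supply the maximal theorem for least squares fits, and determine when the differentiation theorem holds.

* On the line there is a distribution-free maximal inequality, for arbitrary regressors (Theorem 1).
* With balls centered at $x$ as windows, $P_I(x)\to\delta^*(x)$ almost everywhere for all distributions **if and only if $d=1$ or $p=0$**. This follows from Theorems 2 and 5 and, for $p=0$, the Lebesgue–Besicovitch theorem.
* On the line, $\delta_{n,I}$ is universally $L_2$ consistent however the window is chosen from the data and from $x$, within the usual limits on its size (Theorem 3).
* For bounded responses the local linear estimate is consistent at almost every point of the line (Theorem 4). In the plane it can diverge at almost every point (Theorem 5).

The closest earlier result is the matrix Carleson embedding theorem of Culiuc and Treil (2019). It gives Theorem 1 for dyadic windows, in any dimension; see also Petermichl, Pott and Reguera (2019). One normally passes to general windows by taking absolute values and enlarging the window. Least squares weights have both signs, and the inequality with absolute values is false (Nazarov, Petermichl, Škreb and Treil (2022)), although it holds for matrix $A_2$ weights (Christ and Goldberg (2001)). Theorem 5 shows that in the plane the passage cannot be made at all.

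Several devices below are borrowed. The use of testing conditions and the subtraction of a paraproduct follow David and Journé (1984). The functions $d(H,Q)$ are weighted versions of the wavelets of Alpert (1993). Adding the test point to the sample and using symmetry is an argument of Stone (1977), applied to leverages by Forster and Warmuth (2002).

## Section 2. The maximal inequality.

Until Theorem 1 we work on a finite measure space carrying a function $X$ with values in a compact interval $T$ and with null level sets. Other functions are square integrable, with values in a Euclidean space. Intervals are closed subintervals of $T$ of positive length. Two intervals *overlap* if their intersection has positive length. We write $\langle f,g\rangle_H=\int_{X\in H}f\cdot g$, and omit $H$ when $H=T$.

Let $\mathcal Z$ be an $m$-dimensional space of functions which is *regular*: $\|z\|_H>0$ for all $H$ and all nonzero $z\in\mathcal Z$. Its subspaces are then regular too. In this section $C$ denotes constants depending only on $m$.

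For a nonzero linear functional $\lambda$ on $\mathcal Z$ put
$$V(H)=\min\{\|z\|_H^2:z\in\mathcal Z,\ \lambda(z)=1\}.$$
Let $\rho_H$ be the minimizer, set to zero off $\{X\in H\}$. A functional applied to $\rho_H$ is understood to act on the minimizer. Both $V$ and $\rho$ are zero for a point or the empty set. The normal equations give
$$\langle\rho_H,z\rangle=\lambda(z)V(H),\qquad\lambda(z)^2V(H)\le\|z\|_H^2\qquad(z\in\mathcal Z).\tag{2}$$
In particular $\langle\rho_H,\rho_J\rangle=V(H)$ for $H\subset J$. The function $V$ is increasing, continuous in the endpoints, and superadditive over nonoverlapping intervals. It can be very far from subadditive. The next lemma is our substitute.

**Lemma 1 (Covering).** *Let $M=2(2m+1)^2$, and consider finitely many intervals with a common point $e$.*

*(a) If all have $V\le\tau$, there are at most $m+1$ intervals with $V\le M\tau$ such that each given interval lies in one of them.*

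*(b) If all have $V\ge\tau>0$, there are at most $m+1$ intervals with $V\ge\tau/M$ such that each given interval contains one of them.*

**Proof:** Let $w_0,\dots,w_{m+1}$ be vectors in an $m$-dimensional space. There is a relation $\sum_{s=1}^{m+1}c_s(w_s-w_{s-1})=0$ with $\max|c_s|=c_t=1$ for some $t$. Thus
$$w=w_{t-1}-\sum_{s<t}c_s(w_s-w_{s-1})=w_t+\sum_{s>t}c_s(w_s-w_{s-1})$$
is an affine combination of $w_0,\dots,w_{t-1}$, and also of $w_t,\dots,w_{m+1}$. In each, the absolute coefficients sum to at most $2m+1$.

Keep only the maximal intervals in case (a), and only the minimal ones in case (b). List them so that both endpoints increase, and divide the list into consecutive blocks. In (a), an interval starts a new block if its union with the first member of the current block has $V>M\tau$. In (b), it does so if the intersection has $V<\tau/M$. The unions, respectively intersections, of the blocks will serve if there are at most $m+1$ blocks. Suppose instead that $H_s=[l_s,r_s]$, $0\le s\le m+1$, are the first members of consecutive blocks.

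In (a), let $w_s$ be the minimizer for $H_s$, so that $\lambda(w)=1$. The first representation bounds the norm of $w$ on $[l_{t-1},e]$ by $(2m+1)\sqrt\tau$. The second does the same on $[e,r_t]$. Hence $V(H_{t-1}\cup H_t)\le M\tau$, a contradiction.

In (b), let $w_s$ be the functional $z\mapsto\langle\rho_{H_s},z\rangle_{[l_s,e]}/V(H_s)$. By (2),
$$|w_s(z)|\le\tau^{-1/2}\|z\|_{[l_s,e]},\qquad|(\lambda-w_s)(z)|\le\tau^{-1/2}\|z\|_{[e,r_s]}.$$
Use the second representation for $w$ and the first for $\lambda-w$. This gives $\lambda(z)^2\le M\tau^{-1}\|z\|^2_{[l_t,r_{t-1}]}$. Hence $V(H_{t-1}\cap H_t)\ge\tau/M$, again a contradiction. Q.E.D.

A finite family of intervals $H_i$ with weights $a_i\ge0$ is *$A$-packed* if, for every point $e$ and every $\tau>0$,
$$\sum\{a_i:e\in H_i,\ \tau<V(H_i)\le2\tau\}\le A.$$
Summing a geometric series then gives
$$\sum\{a_iV(H_i):e\in H_i,\ V(H_i)\le\tau\}\le2A\tau.\tag{3}$$

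A finite family $(u_i)$ is *$A$-Bessel* if $\sum\langle u_i,f\rangle^2\le A\|f\|^2$ for all $f$. Equivalently, its Gram matrix has norm at most $A$. The square root of the best $A$ is subadditive under termwise addition of families.

A *spline* consists of an interval $S$, at most one *knot* interior to $S$, and a function $u$ vanishing off $\{X\in S\}$. The knot divides $S$ into two *pieces*; without a knot, $S$ is the only piece. On each piece $u$ must agree with a member of $\mathcal Z$. A family of splines is *untangled* if no two of them have distinct knots each interior to the other's interval.

**Lemma 2 (Influence of a subinterval).** *If $(H_i,a_i)$ is $A$-packed, then for every interval $K$,*
$$\sum_{H_i\supset K}a_i\,\|\rho_{H_i}\|_K^2/V(H_i)\le CA.$$

**Lemma 3 (Basic inequality).** *A finite untangled family of splines $(u_i,S_i)$ is $C$-Bessel if, for all intervals $K,J$ and all $z\in\mathcal Z$,*
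$$\text{(L)}\quad\sum_{i:\,K\text{ lies in a piece of }u_i}\|u_i\|_K^2\le1,\qquad\qquad\text{(T)}\quad\sum_{S_i\subset J}\langle u_i,z\rangle^2\le\|z\|_J^2.$$

We prove the two lemmas together by induction on $m$. Lemma 3 is trivial for $m=0$. Assume both in dimension $m-1$.

**Proof of Lemma 2:** Take $A=1$ and discard the intervals not containing $K$. On $\mathcal Z$, the form $\|z\|_K^2$ is a sum of squares of $m$ nonzero functionals. Let $\eta$ be one of them, and let $W,\sigma$ be the analogues of $V,\rho$ for $\eta$. Then $W(H)\ge1$ for $H\supset K$. By (2),
$$\frac{\eta(\rho_H)^2}{V(H)}=\frac{\kappa_H}{W(H)},\qquad\text{where }\ \kappa_H=\frac{\langle\rho_H,\sigma_H\rangle^2}{V(H)W(H)}=\frac{\lambda(\sigma_H)^2V(H)}{W(H)}\le1.$$
It suffices to show, for each $\Lambda=1,2,4,\dots$, that $\sum a_i\kappa_{H_i}\le C$ over the intervals with $\Lambda\le W(H_i)<2\Lambda$.

By Lemma 1(a) we may suppose that these intervals lie in one $J$, and that some $w\in\mathcal Z$ has $\eta(w)=1$ and $\|w\|_J^2\le C\Lambda$. Put $t=\lambda(w)^2/\Lambda$. By (2) and (3),
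$$tV(H_i)\le C,\qquad\sum a_i\,tV(H_i)\le C.\tag{4}$$
Let $\mathcal Z_0=\ker\eta$. On $H$ we have $\sigma_H=w-\Pi^0_Hw$, where $\Pi_H^0$ is the projection on $\mathcal Z_0$ for $\langle\cdot,\cdot\rangle_H$. If $\lambda$ vanishes on $\mathcal Z_0$, as it does when $m=1$, then $\kappa_H\le tV(H)$ and we are done.

Otherwise let $V_0\ge V$ and $\rho^0$ belong to the restriction of $\lambda$ to $\mathcal Z_0$. Since $\lambda(\Pi^0_Hw)=\langle w,\rho_H^0\rangle/V_0(H)$,
$$\kappa_H\le2tV(H)+2\,\frac{V(H)}{V_0(H)}\,\frac{\langle w,\rho_H^0\rangle^2}{\Lambda V_0(H)}.\tag{5}$$
The squared norm of $\lambda$ for $\|\cdot\|_H$ is $1/V(H)$. Computing it in the orthogonal sum of $\mathcal Z_0$ and the span of $\sigma_H$ gives $1=V(H)/V_0(H)+\kappa_H$. By (5), $1\le2tV(H)+CV(H)/V_0(H)$. So either $tV(H)\ge1/4$ or $V_0(H)\le CV(H)$.

Intervals of the first kind have total weight at most $C$, by (4) and packing. Those of the second kind are $C$-packed for $V_0$. For these, consider the knotless splines $(a_i/V_0(H_i))^{1/2}\rho^0_{H_i}$ for $\mathcal Z_0$. Up to a factor $C$, they satisfy (L) by Lemma 2 in dimension $m-1$. They satisfy (T) by (2) and (3), since the intervals have a common point. They are therefore $C$-Bessel. Testing against $w1_{X\in J}$ gives
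$$\sum a_i\langle w,\rho^0_{H_i}\rangle^2/V_0(H_i)\le C\Lambda.$$
Now sum (5). Q.E.D.

**Proof of Lemma 3:** Fix $\lambda\ne0$ and put $\mathcal Z'=\ker\lambda$. Index all pieces of all splines as $H_\alpha$, and let $S_\alpha$ be the interval of the spline that owns $H_\alpha$. If that spline equals $z$ on $H_\alpha$, put $b_\alpha=\lambda(z)$ and $a_\alpha=b_\alpha^2V(H_\alpha)$. We write $\alpha\in i$ for the pieces of $u_i$.

*Step 1: Removing $\mathcal Z'$.* The family $(H_\alpha,a_\alpha)$ is $C$-packed. Indeed, by Lemma 1(b), each piece through $e$ with $\tau<V\le2\tau$ contains one of $m+1$ intervals $K$ with $V(K)\ge\tau/M$. Then $a_\alpha\le2M\|u_i\|_K^2$ by (2), and (L) applies.

Suppose $H'_\alpha\subset H_\alpha$ and $V(H'_\alpha)\le\varepsilon V(H_\alpha)$. Grouping by the dyadic size of $V(H_\alpha)/V(H'_\alpha)$ shows that $(H'_\alpha,b_\alpha^2V(H_\alpha'))$ is $C\varepsilon$-packed. Lemma 2, now known in dimension $m$, gives
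$$\sum_{H'_\alpha\supset K}b_\alpha^2\|\rho_{H'_\alpha}\|_K^2\le C\varepsilon.\tag{6}$$
The functions $u_i-\sum_{\alpha\in i}b_\alpha\rho_{H_\alpha}$ are untangled splines for $\mathcal Z'$. They satisfy (L) up to a constant, by (6) with $\varepsilon=1$. They satisfy (T) for $\mathcal Z'$, because each $\rho_H$ is orthogonal to $\mathcal Z'$. By induction they are $C$-Bessel.

*Step 2: A tree.* Start with the node $T$. Cut each node $Q$ at a point $c_Q$ into children $Q^-,Q^+$ with $V(Q^-)=V(Q^+)$. This is possible by continuity, and the common value is at most $V(Q)/2$. Call $Q$ *partial* for an interval $H$ if $c_Q$ is interior to $H$ and $Q\not\subset H$. For each integer $t\ge0$,
$$\text{at most $2t+3$ partial nodes have }V(H\cap Q)>2^{-t}V(H).\tag{7}$$
To see this, let $B$ be the smallest node containing $H$. Every partial node other than $B$ lies in $B^-$ or $B^+$. Those in $B^-$ have the left endpoint of $H$ in their interior, so they form a chain $Q_1\supset Q_2\supset\cdots$. We have $Q_1^+\subset H$ and $Q_2\subset Q_1^-$. Thus $V(Q_j)\le2^{2-j}V(H)$ for $j\ge2$. The same holds in $B^+$, proving (7).

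Let $\chi_H=\sum\rho_R$ and $\nu(H)=\sum V(R)$, both sums being over the maximal nodes $R\subset H$. The first series is orthogonal. Since two nodes are nested or do not overlap,
$$\langle\chi_H,\chi_{H'}\rangle=\nu(H\cap H')\le V(H\cap H').\tag{8}$$
For a node, $\chi_Q=\rho_Q$ and $\nu(Q)=V(Q)$.

Put $d(H,Q)=\rho_{H\cap Q}-\rho_{H\cap Q^-}-\rho_{H\cap Q^+}$. Descending the tree, and stopping at nodes contained in $H$, we obtain
$$\rho_H=\chi_H+\sum_{Q\text{ partial}}d(H,Q).$$
The remainder at depth $n$ has at most two terms, each of squared norm at most $2^{-n}V(T)$. By (7), the partial nodes can be listed as $Q_j(H)$ with $V(H\cap Q_j(H))\le C2^{-j/2}V(H)$.

Fix $j$. The functions $b_\alpha d(H_\alpha,Q_j(H_\alpha))$ are splines for $\mathcal Z'$, each living in a node and having its knot at the cut of that node. So they are untangled. They are orthogonal to $\mathcal Z'$, and by (6) they satisfy (L) with bound $C2^{-j/2}$. By induction they are $C2^{-j/2}$-Bessel. Summing over $j$ and using Step 1, we find that
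$$(u_i-v_i)\text{ is $C$-Bessel},\qquad\text{where }v_i=\sum_{\alpha\in i}b_\alpha\chi_{H_\alpha}.\tag{9}$$

*Step 3: The means.* Let $B_i$ be the smallest node containing $S_i$, and put $\gamma_i=\sum_{\alpha\in i}b_\alpha\nu(H_\alpha)$. For every node $Q\supset B_i$ we have $\gamma_i=\langle v_i,\rho_Q\rangle$. So (T) and (9) give $\sum_{B_i\subset Q}\gamma_i^2\le CV(Q)$.

The usual proof of Carleson's embedding now applies. Let $G$ be the Gram matrix of the vectors $|\gamma_i|\rho_{B_i}/V(B_i)$. Let $L_{ij}=|\gamma_i\gamma_j|/V(B_i)$ if $B_j\subset B_i$, and $L_{ij}=0$ otherwise. Entrywise, $0\le G\le L+L^{\mathsf T}$ and $LL^{\mathsf T}\le CG$. Hence $\|G\|^2\le4C\|G\|$, and these vectors are $C$-Bessel.

*Step 4: The centered part.* Write $B_\alpha=B_i$ for $\alpha\in i$. Then
$$v_i=\frac{\gamma_i\rho_{B_i}}{V(B_i)}+\sum_{\alpha\in i}b_\alpha g_\alpha,\qquad g_\alpha=\chi_{H_\alpha}-\frac{\nu(H_\alpha)}{V(B_\alpha)}\rho_{B_\alpha}.$$
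It remains to bound the Gram matrix $G$ of the vectors $|b_\alpha|g_\alpha$. We may treat left pieces, right pieces and pieces of knotless splines separately.

Write $G=G^+-G^-$, with positive and negative parts taken entrywise, and let $|x|$ denote the vector of absolute values of $x$. As $G$ is positive semidefinite, $|x|^{\mathsf T}G^-|x|\le|x|^{\mathsf T}G^+|x|$. Therefore $\|G\|\le2\|G^+\|$, and only positive entries matter.

If $B_\beta\subset B_\alpha$, then $g_\beta\perp\rho_{B_\alpha}$, and (8) gives
$$\langle g_\alpha,g_\beta\rangle=\nu(H_\alpha\cap H_\beta)-\nu(H_\beta)\,\nu(H_\alpha\cap B_\beta)/V(B_\beta).$$
So $\langle g_\alpha,g_\beta\rangle\le V(H_\alpha\cap H_\beta)$ always, and the inner product vanishes if $B_\beta\subset H_\alpha$. Moreover, if $H_\beta$ lies in the interior of a piece $H_\alpha$ of the same kind, then $S_\beta\subset H_\alpha$, because the family is untangled. Up to interchanging $\alpha$ and $\beta$, positive entries therefore occur in only two cases.

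*Case 1: Each of $H_\alpha,H_\beta$ contains an endpoint of the other.* The entry is at most $\sqrt{a_\alpha a_\beta}\,\omega_{\alpha\beta}$, where $\omega_{\alpha\beta}^2$ is the ratio of the smaller of $V(H_\alpha),V(H_\beta)$ to the larger. Packing at the endpoints of $H_\alpha$ gives $\sum_\beta a_\beta\omega_{\alpha\beta}\le C$. By Schur's test this part has norm at most $C$.

*Case 2: $S_\beta\subset H_\alpha$ and $B_\beta\not\subset H_\alpha$.* The entry is at most $|b_\alpha b_\beta|V(H_\beta)$. We first show that, for all $e$ and $\tau$,
$$\sum\{a_\beta V(H_\beta):e\in S_\beta,\ V(S_\beta)\le\tau\}\le C\tau.\tag{10}$$
Pieces containing $e$ are covered by (3). Pieces strictly to the left of $e$ are left pieces. Two of them with different knots cannot overlap, since the family is untangled. By (3), those with a given knot contribute at most $C$ times the $V$ of the largest. All these pieces lie in the $S_\beta$ that reaches farthest left, so superadditivity bounds their total by $C\tau$. The right side is symmetric, and (10) follows.

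Now keep only the pairs with $2^{-t-1}V(H_\alpha)<V(S_\beta)\le2^{-t}V(H_\alpha)$, for a fixed integer $t\ge0$. The node $B_\beta$ is partial for $H_\alpha$, and its cut lies in $S_\beta$. By (7) there are at most $2t+5$ such nodes for each $\alpha$. By (10), the squares of the entries in row $\alpha$ sum to at most $C(t+1)2^{-t}a_\alpha$. For fixed $\beta$, the weights $a_\alpha$ of the rows paired with $\beta$ sum to at most $C$, by packing. The Cauchy–Schwarz inequality in each row shows that this matrix has squared norm at most $C(t+1)2^{-t}$. The norms are summable in $t$. Q.E.D.

We now drop the regularity assumptions. Let $X$ be any real random variable, $\theta$ a random vector, and $Z$ a random matrix with $m$ columns. Suppose $\theta$ and $Z$ are square integrable. For an interval $I$ of any type, let $\beta_I$ be the shortest minimizer of $E[|\theta-Z\beta|^2;X\in I]$. An interval is *around* $x$ if $x$ is interior to it.

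**Theorem 1 (Maximal inequality).** *There is a constant $C_m$, depending only on $m$, such that*
$$E\sup_{I\text{ around }X}|Z\beta_I|^2\le C_m\,E|\theta|^2.$$

**Proof:** First stay in the regular setting, and let $\Pi_I$ be the projection on $\mathcal Z$ for $\langle\cdot,\cdot\rangle_I$. We show by induction on $m$ that, for finitely many intervals $I_j$ and disjoint sets $E_j\subset\{X\in I_j\}$,
$$\sum_j\int_{E_j}|\Pi_{I_j}f|^2\le C\|f\|^2.\tag{11}$$
The case $m=0$ is trivial. Choose knotless splines $u_{j1},\dots,u_{jm}$ on $I_j$ such that $\sum_s\langle u_{js},z\rangle^2=\int_{E_j}|z|^2$ for $z\in\mathcal Z$. The left side of (11) is $\sum_{j,s}\langle u_{js},f\rangle^2$. Condition (T) holds because the $E_j$ are disjoint.

For (L), fix $K$ and take $\eta,W,\sigma$ as in the proof of Lemma 2. By (2),
$$\sum_s\eta(u_{js})^2=W(I_j)^{-2}\int_{E_j}|\sigma_{I_j}|^2.$$
By Lemma 1(a), the $I_j\supset K$ with $\Lambda\le W(I_j)<2\Lambda$ fall into at most $m+1$ groups. In each group, $I_j\subset J$ and $\sigma_{I_j}=w-\Pi^0_{I_j}w$ on $I_j$, with $\|w\|_J^2\le C\Lambda$. Inequality (11) for $\ker\eta$ bounds the contribution of a group by $C/\Lambda$. Summing over $\Lambda=1,2,4,\dots$ and over $\eta$ gives (L) up to a constant. Lemma 3 yields (11).

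Now consider the general case. Any $I$ contains an increasing sequence of closed intervals, with endpoints that are rational or atoms of $X$, which exhausts its interior and its probability. The matrices $E[Z^{\mathsf T}Z;X\in\cdot\,]$ converge along the sequence and eventually have the kernel of their limit. So the coefficient vectors converge to $\beta_I$. The supremum is therefore a countable one, and by monotone convergence we may consider finitely many intervals.

These cut the line into ordered cells $A_1,\dots,A_N$. On $\{X\in A_j\}$ replace $X$ by $j-U$, where $U$ is uniform on $(0,1)$ and independent of everything. Each window becomes an interval with integer endpoints, and the fits are unchanged. Next adjoin $m$ copies of $[0,N]$ with Lebesgue measure. On the $s$th copy let $X$ be the coordinate, let $\theta=0$, and let $Z\beta$ be $\varepsilon\beta_s$ times a fixed unit vector.

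The space of functions $Z\beta$ is now regular. Apply (11), with $E_j$ the set on which $I_j$ is the first interval to attain the maximum. The new coefficients are ridge regression coefficients, and they tend to $\beta_I$ as $\varepsilon\to0$. Fatou's lemma completes the proof. Q.E.D.

**Comment 1.** Let $W$ be any locally integrable, positive definite $m\times m$ matrix function on the line. Taking $X$ uniform on long intervals, $Z=W^{1/2}(X)$ and $\theta=Zg(X)$ gives
$$\int\sup_{I\text{ around }x}\Big|W^{1/2}(x)\Big(\int_IW\Big)^{-1}\int_IWg\Big|^2dx\le C_m\int|W^{1/2}g|^2.$$

**Comment 2.** No exponent other than 2 will do, even for one window. Put masses proportional to $1,1,\varepsilon^2$ at $-\varepsilon,\varepsilon,1$, with responses $-1,1,0$. The linear fit at $1$ is asymptotic to $2/(3\varepsilon)$. So the projections are not uniformly bounded in $L_q$ for $q>2$, nor, by duality, for $1\le q<2$.

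## Section 3. Local least squares estimates on the line.

From here on $\theta$ is real, and constants depend only on $p$.

**Theorem 2 (Differentiation).** *In Theorem 1 suppose that $\theta=f(X)$ and that one entry of $Z$ is the constant 1. Then almost surely $Z\beta_I\to f(X)$ as the length of an interval $I$ around $X$ tends to zero. In particular, for every $p$ and every $\mu$ on the line, $P_I(x)\to\delta^*(x)$ for $\mu$-almost every $x$.*

**Proof:** Step functions $g$ with no jump at an atom are dense in $L_2(\mu)$. Almost surely, the fit of such a $g$ equals $g(X)$ for all short intervals around $X$; it is enough to check this on the countable family used above. By Theorem 1, the upper limit of $|Z\beta_I-f(X)|$ has $L_2$ norm at most $(C_m^{1/2}+1)\|f-g\|_2$. Hence it is zero. The last assertion is local, so there we may restrict $\mu$ to a bounded interval and take $Z=(1,X,\dots,X^p)$. Q.E.D.

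For $0<a\le b$ define
$$R_n(a,b)=E\sup\big\{(\delta_{n,I}(X)-\delta^*(X))^2:\ [X-a,X+a]\subset I\subset[X-b,X+b]\big\},$$
where $I$ ranges over intervals. This bounds the risk of every rule for choosing such a window. Put $J_j=[(j-1)b,(j+2)b]$ and
$$\Delta(b)=\sum_j\min_{\deg P\le p}\int_{J_j}(\delta^*-P)^2d\mu.$$

**Theorem 3 (Moment inequalities and consistency).** *Let $d=1$ and $E\theta^2<\infty$.*

*(a) For every $n$, $E\sup_{I\text{ around }X}\delta_{n,I}(X)^2\le CE\theta^2$.*

*(b) If $|\theta|\le1$, then $R_n(a,b)\le C\Delta(b)+C\sum_j\min\{\mu[ja,(j+1)a),\,1/n\}$.*

*(c) If $a_n\le b_n\to0$ and $na_n\to\infty$, then $R_n(a_n,b_n)\to0$.*

**Proof:** Add $(\theta_0,X_0)=(\theta,X)$ to the sample. The fit at $X_0$ from the enlarged sample in $I$ has the form $\sum_{i=0}^nk_I(i)\theta_i$. Put $h_I=k_I(0)=\|k_I\|^2$, the leverage of $X_0$. If $H$ is the best constant in (1) at $X_0$, then $h_I=H/(1+H)$. So $I$ is admissible exactly when $h_I\le1/2$. In that case the leave-one-out identity reads
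$$(1-h_I)\,\delta_{n,I}(X)=\sum_{i=1}^nk_I(i)\theta_i.\tag{12}$$

(a) By (12), $|\delta_{n,I}(X)|$ is at most $|\theta_0|$ plus twice the absolute value of the enlarged fit. Apply Theorem 1 to the empirical distribution of the $n+1$ pairs, take expectations, and use exchangeability.

(b) Let $Q$ be the cell $[ja,(j+1)a)$ containing $X$. Every window considered contains $Q$, so $h_I\le h_Q$. The leverages within a cell sum to at most $p+1$. By exchangeability,
$$Eh_Q\le\sum_j\min\{\mu[ja,(j+1)a),\,(p+1)/(n+1)\}.$$
Inadmissible windows occur only if $h_Q>1/2$, so they contribute at most $2Eh_Q$.

On admissible windows, split $\theta_i$ into $\delta^*(X_i)$ and the noise $\varepsilon_i$. Let $P_j$ attain the $j$th minimum in $\Delta(b)$, and put $g_j=(\delta^*-P_j)1_{J_j}$. Polynomials are reproduced exactly. So for $X\in[jb,(j+1)b)$ the error from the first part is the estimate computed from the responses $g_j(X_i)$, minus $g_j(X)$. Applying (a) to each $g_j$ and summing gives $C\Delta(b)$.

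For the noise, condition on $X_0,\dots,X_n$. Put $\Phi(I)=h_I/h_Q\in[0,1]$. Let $\Psi(I)\in[0,p+1]$ be the total leverage, in the window $I$, of the points in $Q$ or to its left. We claim that for windows containing $Q$,
$$\|k_I-k_J\|^2\le4h_Q\big(|\Phi(I)-\Phi(J)|+|\Psi(I)-\Psi(J)|\big).\tag{13}$$
For nested windows, $\|k_I-k_J\|^2=|h_I-h_J|$. Otherwise let $I$ reach farther left, let $J$ reach farther right, and put $K=I\cap J$.

Enlarging a window lowers each existing leverage and does not lower the sum of all leverages. Hence $\Psi(I)\ge\Psi(K)$. For a linear combination $\eta$ of evaluations at the points in $Q$, let $D(\eta)$ be the decrease of
$$\sup_P\ \eta(P)^2\Big/\sum_{X_i\in K}P(X_i)^2$$
when $K$ is replaced by $J$. This is a nonnegative quadratic form. At an evaluation it equals the decrease in leverage. Evaluation at $X_0$ is the combination with coefficients $k_Q(i)$, so the Cauchy–Schwarz inequality gives
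$$h_K-h_J\le h_Q(\Psi(K)-\Psi(J))\le h_Q(\Psi(I)-\Psi(J)).$$
Also $h_K-h_I\le h_K-h_J+|h_I-h_J|$. The triangle inequality through $k_K$ proves (13).

Thus the vectors $k_I$ have length at most $\sqrt{h_Q}$, and for $r\le1$ they can be covered by $Cr^{-4}$ balls of radius $r\sqrt{h_Q}$. The $\varepsilon_i$ are conditionally independent, centered and bounded by 2. Hoeffding's inequality and the entropy integral bound for sub-Gaussian processes (van der Vaart and Wellner (1996), Section 2.2) give
$$E\Big[\sup_I\Big(\sum_{i=1}^nk_I(i)\varepsilon_i\Big)^2\,\Big|\,X_0,\dots,X_n\Big]\le Ch_Q.$$
With (12), this proves (b).

(c) By (a) and truncation we may take $\theta$ bounded. As a function of $\delta^*$, $\Delta(b)^{1/2}$ is a seminorm bounded by $2\|\delta^*\|_2$, and it tends to zero for continuous functions of compact support. Hence $\Delta(b_n)\to0$. For every $r$, the sum in (b) is at most $(2r/a_n+2)/n+\mu\{|x|>r\}$. Q.E.D.

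**Example 1.** Let $\delta^*$ be a Brownian path on $[0,1]$, as in Spiegelman's second example, and let the noise be bounded. Averaged over the path, $\Delta(b)\le Cb$ for every $\mu$ on $[0,1]$. With $a$ and $b$ of order $n^{-1/2}$, the average of $R_n(a,b)$ is $O(n^{-1/2})$. No density is required.

We next treat Spiegelman's case at a fixed point. Although his window is centered, the proof needs Theorem 2 for uncentered intervals.

**Theorem 4 (Pointwise consistency).** *Let $d=p=1$ and let $\theta$ be bounded. Suppose $b_n\to0$ and $nb_n\to\infty$, and use the window $I=(x-b_n,x+b_n)$. Then $\delta_{n,I}(x)\to\delta^*(x)$ in probability for $\mu$-almost every $x$.*

**Proof:** Take $|\theta|\le1$. If $x$ is an atom, the least squares weights sum to one and their squares sum to at most $1/\#\{i:X_i=x\}=O_P(1/n)$. Only $o_P(n)$ points of the window differ from $x$. Chebyshev's inequality for the noise and the Cauchy–Schwarz inequality for the bias give the result.

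Otherwise write $X_i=q(U_i)$, where $q$ is the quantile function, $U_i$ is uniform, and the law of $\theta_i$ given $U_i$ depends only on $X_i$. Let $x=q(u)$. We may suppose that $q$ has a finite derivative at $u$. Then the numbers $k_1,k_2$ of points in the window with $U_i<u$ and $U_i>u$ tend to infinity in probability. In particular (1) holds with probability tending to one.

Condition on $N=k_1+k_2$ and on the extreme values $l<u<r$ of the $U_i$ in the window. The other $N-2$ are independent and uniform on $J=(l,r)$. Given $U\in J$, let $c$ and $s^2>0$ be the mean and variance of $X$, let $t$ be the mean of $\theta$, and let $\kappa$ be their covariance. Apply Theorem 2 locally to the variable $U$, first with $Z=1$ and then with $Z=(1,X)$. For almost every $u$ it gives
$$t\to\delta^*(x),\qquad(x-c)\kappa/s^2\to0.$$

Let $\bar X,\bar\theta$ be the sample means in the window, and $S_{xx},S_{x\theta}$ the centered sums of squares and products. Put $R=q(r)-q(l)$ and $D^2=Ns^2+R^2$. Chebyshev's inequality gives
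$$\bar\theta-t=O_P(N^{-1/2}),\qquad\bar X-c=O_P(D/N),$$
$$S_{x\theta}=N\kappa+O_P(D),\qquad S_{xx}=Ns^2+O_P(RD+D^2/N).$$
Use the last relation when $R/D$ is small, and $S_{xx}\ge R^2/2$ otherwise. It follows that $D^2/S_{xx}=O_P(1)$. The points on the side of $x$ away from $\bar X$ show that $(x-\bar X)^2\le S_{xx}/\min(k_1,k_2)$. Since $|\kappa|\le s$,
$$\frac{|(x-\bar X)S_{x\theta}|}{S_{xx}}=O_P\Big(\frac{|(x-c)\kappa|}{s^2}+N^{-1/2}+\min(k_1,k_2)^{-1/2}\Big)=o_P(1).$$
The estimate is $\bar\theta+(x-\bar X)S_{x\theta}/S_{xx}$. Q.E.D.

## Section 4. Local least squares estimates in the plane.

Many discs can share a point while each has a further point that belongs to no other. Intervals cannot do this. We use the extra points to steer the fits.

**Lemma 4.** *Let $p\ge1$ and $N\ge1$. There are arbitrarily large $L$ for which we can find a finitely supported probability $\pi$ on $\mathbb R^2$, an atom $F$, and a set $\mathcal X$ of atoms with the following properties.*

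*(i) Each $x\in\mathcal X$ is the center of a disc with no atom on its boundary. On this disc the least squares polynomial for $1_{\{F\}}$ is unique and has absolute value at least $L$ at $x$.*

*(ii) $L^2\pi(\mathcal X)\ge c_pN\pi(F)$, where $c_p>0$.*

**Proof:** Use coordinates $(u,v)$, and let $h>0$ be small. For $1\le k\le N$ put
$$r_k=4^k,\quad\sigma_k=2^kr_k^p,\quad e_k=(1,2^kh),\quad y_k=(u_k,h^2\sigma_k),\quad x_k=y_k+r_ke_k,$$
where $u_1=0$ and $u_{j+1}=u_j-3\cdot2^{j-1}h^3(\sigma_{j+1}-\sigma_j)$. Then
$$(y_{j+1}-y_j)\cdot e_k=h^3(\sigma_{j+1}-\sigma_j)(2^k-3\cdot2^{j-1})$$
is positive for $j<k$ and negative for $j\ge k$. So $(y_j-y_k)\cdot e_k<0$ for $j\ne k$. The closed disc $D_k$ centered at $x_k$ and passing through $y_k$ thus contains no other $y_j$.

As $h\to0$, $D_k$ tends to the disc with center $(r_k,0)$ and radius $r_k$. For small $h$ it contains $[1,3]\times[-1,1]$, and contains $x_j$ exactly when $j\le k$. Enlarge it slightly, so that $y_k$ is interior.

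Give mass 1 to $F=(1,0)$ and to each $y_k$, and mass $h^2$ to each $x_k$. Put $\mathcal X=\{x_1,\dots,x_N\}$. Fix distinct $c_1,\dots,c_{p-1}\in(2,3)$. Give a large mass $M$ to $(2,0)$, and to each of $p+1$ points with $|v|<1$ on each line $u=c_i$. With $q(u)=\prod(1-u/c_i)$, the polynomials of degree at most $p$ that vanish at these heavy points are
$$P=q(u)\Big(\frac{\alpha v}{h^2\sigma_k}+\beta(2-u)\Big).$$
Only $P=0$ also vanishes at $F$ and $y_k$, so the fit on $D_k$ is unique. For fixed $h$ and $M\to\infty$, it tends to the best fit of this form.

As $h\to0$, the sum of squares for such a $P$ tends to
$$(q(1)\beta-1)^2+(\alpha+2\beta)^2+\gamma\alpha^2,\qquad\gamma=\sum_{j\le k}\big(2^jr_jq(r_j)/\sigma_k\big)^2.$$
Since $|q(r_j)|$ is of order $r_j^{p-1}$, $\gamma$ is bounded in terms of $p$. The minimizer is
$$\beta=\frac{q(1)}{q(1)^2+4\gamma/(1+\gamma)},\qquad\alpha=-\frac{2\beta}{1+\gamma}.$$
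Hence $hP(x_k)$ tends to $\alpha q(r_k)/r_k^{p-1}$, whose absolute value is at least $2c$ for some $c=c(p)>0$. Take $h$ small, then $M$ large, and normalize the masses. Then (i) holds with $L=c/h$, and $L^2\pi(\mathcal X)=c^2N\pi(F)$. Q.E.D.

**Theorem 5 (Divergence).** *Let $d\ge2$ and $p\ge1$. Let $b_n\to0$ be positive, with $b_{n+1}/b_n\to1$. There is a distribution with $X$ bounded, $\theta=\delta^*(X)$ and $|\theta|\le1$ such that, for $\mu$-almost every $x$,*

*(a) $\limsup_{b\to0}|P_{B(x,b)}(x)|=\infty$, where $B(x,b)$ is the Euclidean ball;*

*(b) $|\delta_{n,B(x,b_n)}(x)|\to\infty$ in probability along a subsequence.*

**Proof:** We may take $d=2$, since $\mu$ can be placed on a plane. For each $j\ge1$ take a configuration from Lemma 4 with $L\ge j^2$ and $(j/L)^2\pi(F)\le2^{-j}\pi(\mathcal X)$. Put $\varepsilon=j/L$, and repeat this configuration $\lceil1/\pi(\mathcal X)\rceil$ times. The resulting sequence satisfies
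$$\sum_k\pi_k(\mathcal X_k)=\infty,\qquad\sum_k\varepsilon_k^2\pi_k(F_k)<\infty,\qquad\varepsilon_k\to0,\qquad\varepsilon_kL_k\to\infty.$$
Let $\xi_k$ be independent with laws $\pi_k$, and put
$$X=\sum_ks_k\xi_k,\qquad S=\sum_k\varepsilon_k\big(1_{\xi_k=F_k}-\pi_k(F_k)\big),\qquad\theta=\sin(S+t).$$
The series $S$ converges almost surely and in $L_2$. Choose $t$ so that $\cos(S+t)\ne0$ almost surely. The scales $s_k$ will decrease so fast that $X$ is bounded and determines every $\xi_k$.

Write $E[\theta\mid\xi_1,\dots,\xi_k]=A_k+B_k1_{\xi_k=F_k}$, where $A_k,B_k$ depend on $\xi_1,\dots,\xi_{k-1}$ and $|A_k|\le1$. If $S_k$ denotes a partial sum of $S$, then
$$|B_k/\varepsilon_k-\cos(S_{k-1}+t)|\le2\varepsilon_k+E|S-S_k|.$$
So $|B_k|L_k\to\infty$ almost surely. By the Borel–Cantelli lemma, $\xi_k\in\mathcal X_k$ infinitely often, almost surely.

Let $\eta_k>0$ be small, depending only on the $k$th configuration. Consider a point $x$ with $\xi_k\in\mathcal X_k$, and let $r$ be the radius of the disc at $\xi_k$. Let the scales decrease so fast that the terms of $X$ beyond the $k$th always have total length at most $\eta_ks_k$, and that the following holds. For $b/s_k\in[r,r+\eta_k]$, the ball $B(x,b)$ contains exactly those points of the support that share $\xi_1,\dots,\xi_{k-1}$ with $x$ and have their $k$th digit in the disc.

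Translate, rescale by $s_k$, and divide by the probability of the shared digits. The coefficients of the normal equations on $B(x,b)$ then differ by $O(\eta_k)$ from those on the disc with response $A_k+B_k1_{\{F_k\}}$. The implied constant depends only on the configuration, and the equations on the disc are nonsingular. For small $\eta_k$, therefore,
$$|P_{B(x,b)}(x)|\ge|B_k|L_k-2.$$
This proves (a).

The rescaled sample equations are averages of bounded variables. By Chebyshev's inequality there is $n_k\ge k$, depending on the first $k$ configurations but not on the scales, with the following property. For each $n\ge n_k$, with probability at least $1-1/k$, the window is admissible and the sample fit is within 1 of the population fit.

Choose the $s_k$ successively. Since $b_n\to0$ and $b_{n+1}/b_n\to1$, any sufficiently small $s_k$ has the further property that each of the finitely many intervals $[s_kr,s_k(r+\eta_k)]$ contains some $b_n$ with $n\ge n_k$. This proves (b). Q.E.D.

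**Comment 3.** For a fixed ball the sample fit converges to the population fit. So by Fatou's lemma, Theorem 3(a) fails for centered balls when $d\ge2$ and $p\ge1$. By a diagonal argument Theorem 3(c) fails too, for any $a_n\to0$, if $b_n\to0$ slowly enough.

## Conclusions.

On the line, least squares fits obey the same $L_2$ maximal and differentiation theorems as averages, whatever the distribution. For balls in higher dimensions, degree zero is the only degree for which this is true. The following questions remain.

1. How does the best $C_m$ grow with $m$? Our induction gives a very large constant.
2. Does Theorem 4 hold for $p\ge2$, or with $E\theta^2<\infty$ in place of boundedness?
3. Does the divergence in Theorem 5 persist when the indicator of the ball is replaced by a smooth kernel?
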